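# A short proof of asymptotic normality for kernel regression in vector and product metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Schafgans and Zinde-Walsh on the asymptotic normality and bias of the Nadaraya–Watson estimator with strongly mixing regressors in a product of metric spaces. One covariance bound and one telescoping identity replace the kernel moment expansions, the big and small blocks, and the truncation of the response. Davydov's covariance inequality is the only result quoted from mixing theory. The mixing rate and the range of bandwidths are unchanged, and three hypotheses are dropped. The original statement needs two qualifications: the conditional moment assumption must hold locally, and at a mass point serial correlation can change the limit variance. We compute that variance and show by example that both qualifications are necessary.

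## 1 Introduction

This paper simplifies the proof of the main theorem of Schafgans and Zinde-Walsh (2026), cited below as SZ. The theorem concerns the Nadaraya–Watson (NW) estimator in the model
$$Y=m(X)+u,\qquad E(u\mid X)=0. \tag{1}$$
Each of the $q$ components of $X$ lies in its own metric or semi-metric space. No density is assumed. Its role is taken by the probability $P$ of the cuboid
$$C(x,h)=\{z:\ \|x^l-z^l\|_l\le h^l,\ l=1,\dots,q\}. \tag{2}$$
For strongly mixing data, the theorem gives asymptotic normality at the rate $\sqrt{nP}$ and a bound on the bias.

The proof in SZ has three layers. Kernel moments are expanded into $2^q$ integrals of cuboid probabilities against mixed derivatives of the kernel. Variances are found by splitting the covariances at a lag that depends on the bandwidth. Normality is then obtained by following Masry (2005), who uses big and small blocks and truncates the response.

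Here the kernel moments are bounded by monotonicity alone, as Ferraty and Vieu (2006) do for type I kernels. Each covariance is bounded twice, by Hölder's inequality and by Davydov's. The geometric mean of the two bounds is summable under exactly the mixing condition of SZ. This bound holds for any variables dominated by the summands, so it also applies to the increments of a complex exponential of the partial sums. As a result, the error in the Gaussian approximation of the characteristic function is almost subadditive in the number of summands. It then suffices to expand the characteristic function of a *fixed* number of summands.

Several earlier arguments avoid big and small blocks. Rio (1995), Coulon-Prieur and Doukhan (2000) and Neumann (2013) use versions of Lindeberg's method, and the device of telescoping inside a covariance comes from that literature. El Machkouri (2011) treats density estimators under minimal bandwidth conditions, using Gaussian replacement and several growing lag sequences. The closest criterion to ours is Lemma 3 of Bardet et al. (2008), which corresponds to the case $b=1$ in Appendix A. Where serial correlation survives in the limit, they return to big and small blocks. The use of adjacent groups of fixed length follows Newman's (1980) proof for associated variables. Combining these ideas gives a single argument for mass points and for all other points, with no lag sequence or truncation level to tune.

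The bias is the expectation of a ratio, so small denominators must be controlled. As in Doukhan and Lang (2009), we bound the ratio by the largest response. They then use higher moments of the denominator. We use only Chebyshev's inequality on a few separated stretches of the sample, an amplification familiar from median-of-means arguments.

Two points in the statement of SZ need qualification. First, their conditional moment of order $2+\zeta$ must be bounded near $x$, which is how their proof uses it. Second, their limit variance of one can be wrong when $x$ is a mass point and the errors are serially correlated. Theorem 1 below gives the limit in all cases, and so proves their conclusion whenever it is true under these assumptions.

Section 2 lists the assumptions and Section 3 states the results. Appendix A proves a central limit lemma. Appendix B applies it and gives the two examples.

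## 2 The set-up and assumptions

The assumptions are numbered as in SZ. We omit their differentiability condition on the kernel and their Assumptions 3(d) and 3(e) on conditional cross moments, since none of these is used.

**Assumption 1** [Probability measure] The regressor has law $P_X$ on a product $\Xi^{[q]}$ of $q$ metric or semi-metric measurable spaces, with the product sigma-algebra. The distances $\|x^l-z^l\|_l$ are measurable in $z$.

Fix a point of support $x$, meaning that $P_X(C(x,h))>0$ whenever all $h^l>0$. The bandwidth vector $h$ depends on $n$, and we write
$$\bar h=\max_l h^l,\qquad P=P_X(C(x,h)),\qquad N=nP .$$

### 2.1 The estimator

Let $K_i=K\big(\|x^1-X_i^1\|_1/h^1,\dots,\|x^q-X_i^q\|_q/h^q\big)$. With a symmetric kernel on $\mathbb R^q$ these are the usual weights. The NW estimator and its bias are
$$\widehat m(x)=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i},\qquad \operatorname{bias}(\widehat m(x))=E\widehat m(x)-m(x).$$
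We set $\widehat m(x)=0$ when all the weights vanish. Remark 3 shows that this convention does not matter.

### 2.2 The kernel

**Assumption 2** [Kernel]

- (a) $K$ is a real-valued probability density on $\mathbb R^q$.
- (b) $K\ge0$, and on $[0,\infty)^q$ it is non-increasing in each argument.
- (c) $K$ is supported on $[0,1]^q$, or is symmetric in each argument and supported on $[-1,1]^q$.
- (d) $K(1,\dots,1)>0$.

### 2.3 The process and the conditional mean

Let $\mathcal F_a^b$ be generated by $(X_i,Y_i)$, $a\le i\le b$. The mixing coefficient $\alpha(s)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over all $i$, $A\in\mathcal F_1^i$ and $B\in\mathcal F_{i+s}^\infty$.

**Assumption 3** [Process and moments] For some $\zeta>0$:

- (a) $(X_i,Y_i)_{i\ge1}$ is strictly stationary, and $\alpha(s)\le M_\alpha s^{-\kappa}$ with $\kappa>2(2+\zeta)/\zeta$.
- (b) $E(u\mid X)=0$, and $\mu_2(z)=E(u^2\mid X=z)$ is finite, positive and continuous at $x$.
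- (c) $E|Y|^{2+\zeta}<\infty$, and $E\big(|u|^{2+\zeta}\mid X\in C(x,h)\big)$ stays bounded as $\bar h\to0$.

SZ write the last condition as $E(|u|^{2+\zeta}\mid X=x)<\infty$. In the proof of their Lemma B.2 they use this conditional moment as a function that is bounded near $x$, which implies the form above. Example 2 shows that finiteness at each point is not enough.

**Assumption 4** [Conditional mean] For some $\delta>0$, $|m(x)-m(z)|\le M_{\Delta m}\max_l\|x^l-z^l\|_l^\delta$.

### 2.4 The probability measures

**Assumption 5** [Small cube probability] There are $\varepsilon\in(0,1)$ and $C_\varepsilon<\infty$ such that $P_X(C(x,h))\le C_\varepsilon P_X(C(x,\varepsilon h))$ for all $h$.

**Assumption 6** [Joint measure] For all $i\ne j$, $\Pr\big(X_i\in C(x,h),\,X_j\in C(x,h)\big)\le M_{FF}P^2$.

## 3 Asymptotic normality of the NW estimator

The normalization used by SZ is
$$r_n=\frac{\sqrt n\,EK_1}{\sqrt{\mu_2(x)\,EK_1^2}} .$$
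Let $J_i=1\{X_i\in C(x,0)\}$ and $P_0=EJ_1$. In a product of metric spaces, $P_0=\Pr(X=x)$. We call $x$ a mass point if $P_0>0$, and define
$$
\tau^2(x)=\begin{cases}1,&P_0=0,\\[1mm]
\displaystyle 1+\frac{2}{\mu_2(x)P_0}\sum_{s\ge1}E[u_1u_{1+s}J_1J_{1+s}],&P_0>0.\end{cases}\tag{3}
$$
The proof shows that the series converges absolutely. A normal law with variance zero means the unit mass at zero.

**Theorem 1.** *Let Assumptions 1, 2(a–c), 3, 4 and 6 hold, together with either (i) Assumption 2(d) or (ii) Assumption 5. Suppose that $\bar h\to0$ and $nP\to\infty$. Then:*

*(a)* $\ r_n\big(\widehat m(x)-m(x)-\operatorname{bias}(\widehat m(x))\big)\to_d\mathcal N(0,\tau^2(x))$.

*(b)* $\ \operatorname{bias}(\widehat m(x))=O(\bar h^\delta)+O\big((nP)^{-1}\big)$, *and $r_n/\sqrt{nP}$ is bounded away from zero and infinity.*

*(c) If also $\bar h^{2\delta}nP\to0$, then* $r_n\big(\widehat m(x)-m(x)\big)\to_d\mathcal N(0,\tau^2(x))$.

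**Remarks.**

1. SZ state (a) and (c) with variance one. By (3) this is correct at every point that is not a mass point. It is correct at mass points for independent data, and more generally when $E(u_j\mid X_j,\mathcal F_1^{j-1})=0$, because every term of the series then vanishes. It fails exactly at those mass points where the series has a non-zero sum. Example 1 is such a case.

2. The proof in SZ needs small blocks of length $v_n=o(\sqrt{nP})$ with $\sqrt{n/P}\,\alpha(v_n)\to0$. No such lengths exist if, for instance, $\alpha(s)$ is of exact order $s^{-\kappa}$ and $nP=\log n$. The proof below covers the whole range $nP\to\infty$.

3. By (B.4) below, all weights vanish with probability $O(1/N)$. The theorem is therefore unchanged if $\widehat m(x)$ takes another fixed value on that event, or if the bias is computed conditionally on its complement.

The second theorem of SZ follows when the normalized kernel moments converge.

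**Assumption 7** [Limits of moments] $EK_1^j/P\to\bar B_j(x)$ for $j=1,2$.

**Theorem 2.** *Under the conditions of Theorem 1(c) and Assumption 7,*
$$\sqrt{nP}\,\big(\widehat m(x)-m(x)\big)\to_d\mathcal N\big(0,\ \tau^2(x)\,\mu_2(x)\,\bar B_2(x)/\bar B_1(x)^2\big).$$

## Appendix A. The general technical result

For complex variables we write $\operatorname{cov}(U,V)=E[UV]-EU\,EV$.

**Lemma A.1.** *For each $n$, let $(\xi_i)_{i\ge1}=(\xi_{ni})_{i\ge1}$ be a strictly stationary sequence of real variables with mean zero, and put $S_k=\xi_1+\dots+\xi_k$. Suppose that:*

*(i) $E\xi_1^2=O(1/n)$, and $E|\xi_1|^\nu=o(1/n)$ for some $\nu\in(2,3]$.*

*(ii) There is a summable sequence $(c_s)$, not depending on $n$, such that*
$$|\operatorname{cov}(U,V)|\le c_{j-i}/n$$
*whenever $i<j$, $U$ is a complex function of $\xi_1,\dots,\xi_i$ with $|U|\le|\xi_i|$, and $V$ is a complex function of $\xi_j,\xi_{j+1},\dots$ with $|V|\le|\xi_j|$.*

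*If $ES_n^2\to\tau^2$, then $S_n\to_d\mathcal N(0,\tau^2)$.*

**Proof of Lemma A.1.** Fix a real $t\neq0$ and set $S_0=0$,
$$\varphi_k=Ee^{\mathrm itS_k},\qquad g_k=e^{-t^2ES_k^2/2},\qquad \Delta_k=|\varphi_k-g_k|,\qquad \Gamma_b=\sum_{s\ge1}\min(s,b)\,c_s .$$
It suffices to show that $\Delta_n\to0$.

We have $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^\nu$ for real $y$, and $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$. By Minkowski's inequality and (i), it follows that for each fixed $k$
$$\Delta_k\le|tk|^\nu E|\xi_1|^\nu+(tk)^4(E\xi_1^2)^2=o(1/n). \tag{A.1}$$

Now take any $k,b\ge1$. Telescope the first $k$ summands from the left and the next $b$ from the right:
$$e^{\mathrm itS_k}=1+\sum_{i=1}^kU_i,\qquad U_i=e^{\mathrm itS_{i-1}}\big(e^{\mathrm it\xi_i}-1\big),$$
$$e^{\mathrm it(S_{k+b}-S_k)}=1+\sum_{j=k+1}^{k+b}V_j,\qquad V_j=\big(e^{\mathrm it\xi_j}-1\big)e^{\mathrm it(S_{k+b}-S_j)}.$$
Condition (ii) applies to $(U_i/t,V_j/t)$ and also to $(\xi_i,\xi_j)$. At most $\min(s,b)$ pairs with $i\le k<j\le k+b$ have $j-i=s$. Summing over these pairs and using stationarity,
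$$|\varphi_{k+b}-\varphi_k\varphi_b|=\Big|\sum_{i,j}\operatorname{cov}(U_i,V_j)\Big|\le\frac{t^2\Gamma_b}{n},$$
$$|g_{k+b}-g_kg_b|\le\frac{t^2}2\big|ES_{k+b}^2-ES_k^2-ES_b^2\big|=t^2\Big|\sum_{i,j}\operatorname{cov}(\xi_i,\xi_j)\Big|\le\frac{t^2\Gamma_b}{n}.$$
Since every $\varphi_k$ and $g_k$ has modulus at most one,
$$\Delta_{k+b}\le\Delta_k+\Delta_b+2t^2\Gamma_b/n. \tag{A.2}$$

Fix $b$. Applying (A.2) at most $n/b$ times gives
$$\Delta_n\le\max_{k\le b}\Delta_k+\frac nb\,\Delta_b+\frac{2t^2\Gamma_b}{b}.$$
The first two terms tend to zero by (A.1). Hence
$$\limsup_n\Delta_n\le2t^2\sum_{s\ge1}\min(s/b,1)\,c_s .$$
The right side tends to zero as $b\to\infty$, by dominated convergence. ∎

## Appendix B. Proofs of lemmas and theorems

In B.1 and B.2 the conditions of Theorem 1 are in force and $n$ is large; in particular $\bar h\le1\le N\le n$. The letters $L$ and $M$ denote positive constants that may change from line to line but do not depend on $n$ or on time indices. Put
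$$p=2+\zeta,\qquad\gamma=1-2/p,\qquad a_s=s^{-\kappa\gamma/2}.$$
The condition on $\kappa$ in Assumption 3(a) says precisely that $\sum_sa_s<\infty$.

We use Davydov's (1968) inequality in the form given by Hall and Heyde (1980, Corollary A.2). If $U$ and $V$ are real and measurable with respect to $\mathcal F_1^i$ and $\mathcal F_{i+s}^\infty$ respectively, then
$$|\operatorname{cov}(U,V)|\le8\,\alpha(s)^\gamma\,\|U\|_p\|V\|_p .$$
Taking real and imaginary parts extends it to complex variables, with 32 in place of 8.

### B.1 Moments and covariances

Define
$$I_i=1\{X_i\in C(x,h)\},\qquad G_i=(1+|u_i|)I_i,\qquad \theta=\frac{E[K_1Y_1]}{EK_1},\qquad Z_i=K_i(Y_i-\theta).$$
Centering at $\theta$ makes $EZ_i=0$.

**Lemma B.1.**

*(a) $0\le K_i\le K(0)I_i$, and $LP\le EK_1^j\le MP$ for $j=1,2$.*

*(b) $|\theta-m(x)|\le M\bar h^\delta$ and $I_i|m(X_i)-\theta|\le M\bar h^\delta$. Hence $I_i|Y_i-\theta|$, $K_i$ and $|Z_i|$ are at most $MG_i$.*

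*(c) $EG_1^\nu\le MP$ for $1\le\nu\le p$.*

**Proof of Lemma B.1.** (a) The upper bounds follow from Assumption 2(b,c). In case (i), $K_i\ge K(1,\dots,1)I_i$. In case (ii), Assumption 2(a,c) gives a point $w\in(0,1]^q$ with $K(w)>0$. Fix an integer $k\ge1$ with $\varepsilon^k\le\min_lw^l$. Then $K_i\ge K(w)$ when $X_i\in C(x,\varepsilon^kh)$, and this event has probability at least $C_\varepsilon^{-k}P$.

(b) By (1), $\theta=E[K_1m(X_1)]/EK_1$ is an average of values of $m$ on the cuboid. By Assumption 4, these all lie within $M_{\Delta m}\bar h^\delta$ of $m(x)$.

(c) $G_1$ is either zero or at least one, so $G_1^\nu\le G_1^p$. Assumption 3(c) gives $EG_1^p\le MP$. ∎

**Lemma B.2.** *Let $i<j$. Let $U$ and $V$ be complex and measurable with respect to $\mathcal F_1^i$ and $\mathcal F_j^\infty$ respectively, with $|U|\le G_i$ and $|V|\le G_j$. Then*
$$|\operatorname{cov}(U,V)|\le MP\min(P^\gamma,a_{j-i}). \tag{B.1}$$
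*Consequently, for every $k\ge1$,*
$$\operatorname{var}\Big(\sum_{i=1}^kK_i\Big)+\operatorname{var}\Big(\sum_{i=1}^kZ_i\Big)\le MkP. \tag{B.2}$$

**Proof of Lemma B.2.** By Lemma B.1(c), $\|U\|_p\|V\|_p\le MP^{1-\gamma}$ and $|EU\,EV|\le MP^2$. Since $UV=UVI_iI_j$, Hölder's inequality with exponents $p,p,1/\gamma$ and Assumption 6 give
$$|\operatorname{cov}(U,V)|\le MP^{1-\gamma}(M_{FF}P^2)^\gamma+MP^2\le MP^{1+\gamma}.$$
Davydov's inequality gives
$$|\operatorname{cov}(U,V)|\le MP^{1-\gamma}a_{j-i}^2 .$$
The geometric mean of these two bounds is $MPa_{j-i}$, which proves (B.1).

For (B.2), expand the variances. Each diagonal term is at most $MP$ by Lemma B.1. The others are at most $MPa_{|j-i|}$ in absolute value, and $\sum_sa_s<\infty$. ∎

### B.2 Proofs of the results from Section 3

Put
$$R=\widehat m(x)-\theta,\qquad D=\frac{\sum_{i=1}^nK_i}{nEK_1},\qquad T=\frac{\sum_{i=1}^nZ_i}{nEK_1}.$$
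Then
$$T=RD,\qquad ET=0,\qquad ED=1, \tag{B.3}$$
where the first identity holds also when $D=0$. By (B.2) and Lemma B.1(a),
$$ET^2+E(D-1)^2\le M/N. \tag{B.4}$$

**Lemma B.3.** $E\widehat m(x)-\theta=O(1/N)$.

**Proof of Lemma B.3.** If $D>0$, then $R$ is a weighted average of the $Y_i-\theta$ with $I_i=1$. Otherwise $R=-\theta$. Thus $|R|\le M(1+\max_{i\le n}G_i)$, and
$$E|R|^p\le M(1+nEG_1^p)\le MN .$$

Let $k=\lceil\kappa\rceil$ and $\eta=1/(8k)$. By (B.3), $ER=E[R(1-D)]$. On $\{D\ge\eta\}$ we have $|R|\le|T|/\eta$, and on $\{D<\eta\}$ we have $|1-D|\le1$. The Cauchy–Schwarz inequality and (B.4) give
$$|ER|\le\eta^{-1}\|T\|_2\|D-1\|_2+\|R\|_2\Pr(D<\eta)^{1/2}\le\frac MN+MN^{1/p}\Pr(D<\eta)^{1/2}. \tag{B.5}$$

To bound the probability, let $\ell=\lfloor n/(2k)\rfloor\ge n/(4k)$. Choose $k$ stretches of $\ell$ consecutive indices in $\{1,\dots,n\}$, with $\ell$ unused indices between neighbouring stretches. Let $F_j$ be the event that the $K_i$ in the $j$th stretch sum to less than $\ell EK_1/2$. By Chebyshev's inequality and (B.2),
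$$\Pr(F_j)\le M/(\ell P)\le M/N .$$
The weights are non-negative and $\eta n\le\ell/2$, so $D<\eta$ forces every $F_j$ to occur. Using the definition of $\alpha$ a total of $k-1$ times,
$$\Pr(D<\eta)\le\prod_{j=1}^k\Pr(F_j)+(k-1)\alpha(\ell)\le MN^{-k}+Mn^{-\kappa}\le MN^{-\kappa}.$$
Since $\kappa/2>1+2/\zeta>1+1/p$, the last term of (B.5) is $O(1/N)$. ∎

**Proof of Theorem 1.** Part (b) follows from Lemma B.1(a,b) and Lemma B.3.

For (a) and (c), we apply Lemma A.1 to
$$\xi_i=\frac{Z_i}{\sqrt{n\mu_2(x)EK_1^2}},\qquad\text{for which}\quad|\xi_i|\le\frac{MG_i}{\sqrt N}.$$
Take $\nu=\min(p,3)$. Lemma B.1(c) gives $E\xi_1^2\le M/n$ and $E|\xi_1|^\nu\le MN^{1-\nu/2}/n=o(1/n)$, which is condition (i). Inequality (B.1) gives condition (ii) with $c_s=Ma_s$.

It remains to find the limit of
$$ES_n^2=\rho_{n0}+2\sum_{s=1}^{n-1}\Big(1-\frac sn\Big)\rho_{ns},\qquad\rho_{ns}=\frac{E[Z_1Z_{1+s}]}{\mu_2(x)EK_1^2}.$$
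We have $EZ_1^2=E\big[K_1^2\{\mu_2(X_1)+(m(X_1)-\theta)^2\}\big]$. The expression in braces tends to $\mu_2(x)$ uniformly on the cuboid, so $\rho_{n0}\to1$.

For $s\ge1$, (B.1) gives $|\rho_{ns}|\le M\min(P^\gamma,a_s)$. The limit may therefore be taken term by term, and the resulting series converges absolutely. As $\bar h\to0$, we have $I_i\to J_i$ and $K_i\to K(0)J_i$ pointwise, so $P\to P_0$.

- If $P_0=0$, then $|\rho_{ns}|\le MP^\gamma\to0$.
- If $P_0>0$, Lemma B.1(b) gives $Z_i\to K(0)J_iu_i$ pointwise, with $|Z_i|\le M(1+|u_i|)$ square integrable. Also $EK_1^2\to K(0)^2P_0>0$. By dominated convergence, $\rho_{ns}\to E[u_1u_{1+s}J_1J_{1+s}]/(\mu_2(x)P_0)$.

In both cases $ES_n^2\to\tau^2(x)$, so $S_n\to_d\mathcal N(0,\tau^2(x))$.

On $\{D>0\}$ we have $r_n(\widehat m(x)-\theta)=S_n/D$, and $D\to1$ in probability by (B.4). Hence
$$r_n\big(\widehat m(x)-\theta\big)\to_d\mathcal N(0,\tau^2(x)).$$
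Replacing $\theta$ by $E\widehat m(x)$ changes the left side by $O(N^{-1/2})$, by Lemma B.3. This proves (a). Replacing $\theta$ by $m(x)$ changes it by $O(\sqrt N\,\bar h^\delta)$, by Lemma B.1(b). This proves (c). ∎

**Proof of Theorem 2.** The limits $\bar B_j(x)$ are positive and finite by Lemma B.1(a), and $nP/r_n^2\to\mu_2(x)\bar B_2(x)/\bar B_1(x)^2$. Apply Theorem 1(c). ∎

### B.3 Examples where the limit variance is not one

In both examples $q=1$, $x=0$, $m=0$, and $K$ is the uniform kernel on $[0,1]$. The bias is zero by symmetry.

**Example 1** [A mass point] Let $X_i\equiv0$ and $u_i=(e_i+e_{i+1})/\sqrt2$, where the $e_i$ are independent standard normal variables. The process is one-dependent and satisfies all the assumptions of Theorem 1 of SZ, whose Remarks 1 and 4 expressly admit mass points. Here $P=1$, $r_n=\sqrt n$, and $\widehat m(0)$ is the sample mean of the errors. Thus
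$$r_n\widehat m(0)\sim\mathcal N(0,\,2-1/n).$$
The limit variance is 2, in agreement with (3).

**Example 2** [A conditional moment that is finite but unbounded] Take independent observations with $X$ uniform on $[0,1]$, and let the sign of $u$ be a fair coin independent of $(X,|u|)$. Given $X=z>0$, let $|u|=1+z^{-1/2}$ with probability $z$, and $|u|=1$ otherwise. Given $X=0$, let $|u|$ be 0 or 2 with equal probabilities. Then on $[0,1]$,
$$E(|u|\mid X=z)=1+\sqrt z,\qquad\mu_2(z)=2+2\sqrt z .$$
The conditional third moment is finite at every $z$. For $z>0$ it is at most $1+8z^{-1/2}$, so $E|Y|^3<\infty$. All assumptions of Theorem 1 of SZ therefore hold with $\zeta=1$, if their Assumption 3(c) is read only pointwise.

Take $h=n^{-2/3}$, so that $nP=n^{1/3}$ and $r_n=\sqrt{nh/2}$. The probability that some observation in the window has $|u_i|\ne1$ is at most $nh^2/2\to0$. With probability tending to one, $\widehat m(0)$ is thus the average of the signs in the window, whose number is binomial with mean $nh\to\infty$. Hence $r_n\widehat m(0)\to_d\mathcal N(0,1/2)$, although $x$ is not a mass point.
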